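# When are linear methods optimal for classifying functional data?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two Gaussian populations of curves with a common covariance, Delaigle and Hall proved that linear classifiers attain the Bayes error, and that this error is zero exactly when a certain series diverges. We find all pairs of populations for which these two conclusions hold for every mean difference. We assume only finite second moments and a nondegenerate pooled covariance. For equal prior probabilities, the conclusions hold if and only if the centred populations are the same Gaussian scale mixture. For unequal priors and a common covariance, they hold if and only if both populations are Gaussian. In general they characterise an explicit family built from exponentially tilted scale mixtures. The family includes heavy-tailed populations with unequal covariances, and populations that are not elliptical. We give the optimal classifier and its error throughout the family.

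**Keywords:** Bayes classifier, centroid method, characterisation, ellipsoid, perfect classification, scale mixture, singular measures.

## 1 Introduction

We determine all models for functional data in which linear classifiers behave as they do for Gaussian processes. The main theorem of Delaigle and Hall (2012) concerns two Gaussian populations that differ only by a mean function $\mu$, and it has two conclusions. First, nothing is lost by projecting a curve onto a line and comparing the result with a threshold. Secondly, the least possible error is zero if and only if $\sum_j\theta_j^{-1}\mu_j^2=\infty$, where the $\theta_j$ are the principal component variances and the $\mu_j$ are the corresponding coefficients of $\mu$. For non-Gaussian data those authors obtained only the sufficiency of this condition for perfect classification.

We replace the Gaussian assumption by a condition that is both necessary and sufficient for the two conclusions. The populations may have different distributions and covariances, and the priors are arbitrary. We do not assume that principal component scores are independent or symmetric, or that they have densities.

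The condition is that each population be a Gaussian scale mixture, and that the two distributions of the scale be linked by a particular exponential factor. One population may also contain an arbitrary component confined to a specified ball. For every other pair, either a nonlinear classifier strictly beats all linear ones for some $\mu$, or classification is perfect for a dense set of those $\mu$ for which the series converges.

Sufficiency follows from a likelihood calculation, and most of our work goes into necessity. We first discard the part of each distribution that is singular to most translates. In what remains, optimality of half-spaces forces finite-dimensional conditional densities to have ellipsoidal contours. Letting the dimension grow, we identify the separating hyperplanes, and from them we recover both distributions in full. Like the Gaussian theorem, our results refer to infinite training samples.

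Related work on Gaussian curves includes that of Berrendero et al. (2018), who interpreted the theorem through equivalence and singularity of measures and gave the Bayes rule for general priors; Kraus and Stefanucci (2019), who showed that regularised empirical linear classifiers attain the optimal error; and Torrecilla et al. (2020), who treated unequal covariances. Non-Gaussian contributions include those of Shepp (1965), who related the series criterion to finite Fisher information for independent and identically distributed variables; Dai et al. (2017), who gave sufficient conditions for perfect classification with independent scores; Huang and Ruppert (2019), who did so for Gaussian copulas; and Wakayama and Imaizumi (2024), who studied convergence rates. Optimality of Fisher's rule for unimodal elliptical populations with equal priors is classical (see McLachlan, 1992), and elliptical processes of infinite rank are known to be Gaussian scale mixtures (Boente et al., 2014). The sufficiency half of our result for equal priors is therefore to be expected. We know of no earlier converse, nor of a description of the general family.

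## 2 Model and theory

### 2.1 Model

A random function $X\in L_2(\mathcal I)$, where $\mathcal I$ is a compact interval, comes from population $\Pi_k$ with probability $\pi_k>0$, for $k=0,1$. It is distributed as $Z_0$ under $\Pi_0$ and as $Z_1+\mu$ under $\Pi_1$. We keep the priors and the laws of $Z_0$ and $Z_1$ fixed, and let $\mu$ vary. Write $K_k$ for the covariance of $Z_k$, and expand the pooled covariance as

$$K(u,v)=\pi_0K_0(u,v)+\pi_1K_1(u,v)=\sum_{j\ge1}\theta_j\,\phi_j(u)\,\phi_j(v).\tag{2.1}$$

Our only standing assumption is that

$$E(Z_k)=0\ \text{ and }\ E\|Z_k\|^2<\infty\ \text{ for }k=0,1,\quad\text{and }K\text{ is strictly positive definite.}\tag{2.2}$$

Thus the $\phi_j$ form an orthonormal basis and each $\theta_j>0$. With $\mu_j=\langle\mu,\phi_j\rangle$, put

$$\Delta^2=\sum_{j\ge1}\theta_j^{-1}\mu_j^2,\qquad\psi^{(r)}=\sum_{j\le r}\theta_j^{-1}\mu_j\,\phi_j.\tag{2.3}$$

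The functions $\mu$ with $\Delta<\infty$ form a Hilbert space $\mathcal H$, with norm $\Delta$.

A linear classifier assigns $X$ to $\Pi_1$ when $\langle X,\psi\rangle>t$, for some $\psi\in L_2(\mathcal I)$ and real $t$. The centroid classifier based on $\psi^{(r)}$ takes $t=\frac12\langle\mu,\psi^{(r)}\rangle$. Let $\mathrm{err}_L(\mu)$ be the infimum of the misclassification probability over linear classifiers, and $\mathrm{err}_0(\mu)$ its infimum over all measurable classifiers. The conclusions of the Gaussian theorem are that

$$\text{for every }\mu\in L_2(\mathcal I):\quad\mathrm{err}_L(\mu)=\mathrm{err}_0(\mu),\quad\text{and}\quad\mathrm{err}_0(\mu)=0\iff\Delta=\infty.\tag{2.4}$$

### 2.2 Optimality of linear classifiers

Call a covariance $\Lambda$ *equivalent* to $K$ if $C^{-1}K\le\Lambda\le CK$, as operators, for some $C>0$. Then $[x,y]=\langle\Lambda^{-1/2}x,\Lambda^{-1/2}y\rangle$ is an inner product on $\mathcal H$. For $d\in\mathcal H$, the variable $[d,Z_k]$ is defined as a mean-square limit of projections. Let $\gamma_s$ be the Gaussian law with mean zero and covariance $s^2\Lambda$.

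Our condition is that there exist a covariance $\Lambda$ equivalent to $K$, functions $m_0,m_1\in\mathcal H$, a real number $\kappa$, nonzero measures $F_0,F_1$ on $(0,\infty)$, and possibly zero measures $R_0,R_1$, such that, for $k=0,1$,

$$\begin{gathered}\pi_k\,P(Z_k-m_k\in\cdot\,)=\int\gamma_s\,F_k(ds)+R_k,\qquad F_0(ds)=e^{\kappa/(2s^2)}F_1(ds),\\ R_k\text{ is concentrated on }\{x\in\mathcal H:[x,x]\le(-1)^k\kappa\}.\end{gathered}\tag{2.5}$$

All theorems are proved in section A.1.

**Theorem 2.1.** *Under* (2.2), *the following are equivalent.*

*(a) Property* (2.4) *holds.*

*(b) We have $\mathrm{err}_L=\mathrm{err}_0$ on a dense $G_\delta$ subset of $\mathcal H$, and $\mathrm{err}_0>0$ throughout some open ball of $\mathcal H$.*

*(c) The populations have the form* (2.5).

*In that case let $\mu\in\mathcal H$, $d=\mu+m_1-m_0$ and $\delta=[d,d]^{1/2}$. If $\delta>0$, it is optimal to choose $\Pi_1$ or $\Pi_0$ according as*

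$$T(X)=2\,[d,X-m_0]-\delta^2-\kappa\tag{2.6}$$

*is positive or negative, ties going to $\Pi_0$ if $\kappa\ge0$ and to $\Pi_1$ otherwise. Moreover, with $\Phi$ the standard normal distribution function,*

$$\mathrm{err}_0(\mu)=\int\Phi\Big(-\frac{\delta^2+\kappa}{2s\delta}\Big)F_0(ds)+\int\Phi\Big(-\frac{\delta^2-\kappa}{2s\delta}\Big)F_1(ds).\tag{2.7}$$

*If $\delta=0$ then $\mathrm{err}_0(\mu)=\min(\pi_0,\pi_1)$.*

The Gaussian theorem is the case where $\Lambda=K$, $m_k=0$, $R_k=0$, $F_k$ has mass $\pi_k$ at $s=1$, and $\kappa=2\log(\pi_0/\pi_1)$. Then (2.7) is the formula of Berrendero et al. (2018), which for equal priors reduces to $1-\Phi(\Delta/2)$.

### 2.3 Equal priors or equal covariances

In the two most familiar settings, (2.5) takes a simple form.

**Theorem 2.2.** *Assume* (2.2).

*(a) If $\pi_0=\pi_1$, then* (2.4) *holds if and only if $Z_0$ and $Z_1$ are both distributed as $SG$, where $G$ is a centred Gaussian process with covariance $K$, $S\ge0$ is independent of $G$, and $E(S^2)=1$. For $0<\Delta<\infty$ we then have $\mathrm{err}_0=E\,\Phi\{-\Delta/(2S)\}$, and this is the limiting error of the centroid classifiers based on $\psi^{(r)}$.*

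*(b) If $\pi_0\ne\pi_1$ and $K_0=K_1$, then* (2.4) *holds if and only if $Z_0$ and $Z_1$ are Gaussian.*

In both parts, equality of the two centred distributions is a conclusion rather than an assumption.

**Remark 1.** The role of the priors reflects the infinite dimension of the data. A single curve from a scale mixture reveals its scale $S$, through the law of large numbers applied to its squared standardised scores. If the populations differ only in location, the Bayes threshold is displaced by $S^2\log(\pi_0/\pi_1)$, and a linear rule cannot follow a random displacement. The exponential factor in (2.5) makes the displacement constant.

## 3 Examples

*Heavy tails and unequal covariances.* Let $Z_k=\sigma_k(\nu/\chi^2_\nu)^{1/2}G$ be Student processes, where $\nu>2$ and $G$ is a nondegenerate centred Gaussian process, independent of $\chi^2_\nu$. The reciprocal $t$ of the squared scale has density proportional to $\sigma_k^\nu t^{\nu/2-1}\exp(-\nu\sigma_k^2t/2)$, with a constant not depending on $k$. Hence (2.5) holds, with $\kappa=\nu(\sigma_1^2-\sigma_0^2)$, whenever $\pi_0\sigma_0^\nu=\pi_1\sigma_1^\nu$. Linear methods are then optimal for every $\mu$, although the covariances may differ.

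*A population that is not elliptical.* Let $\pi_0>\pi_1$ and $0<\kappa<2\log(\pi_0/\pi_1)$, and let $Z_1$ have law $\gamma_1$. With probability $e^{\kappa/2}\pi_1/\pi_0$ draw a curve from $\gamma_1$, and otherwise draw it from any distribution on $\{x:[x,x]\le\kappa\}$. Let $Z_0$ be this curve minus its mean. Then (2.5) holds, however skewed or multimodal the second component may be.

*The series criterion without linear optimality.* Let $Z_0$ and $Z_1$ have the same law, with independent, identically distributed logistic standardised scores. The logistic density is positive and has finite Fisher information, so by Shepp (1965), $\mathrm{err}_0=0$ if and only if $\Delta=\infty$. The scores are not spherically distributed. Theorems 2.1 and 2.2 therefore show that, whatever the priors, $\mathrm{err}_L>\mathrm{err}_0$ on a non-meagre subset of $\mathcal H$.

*Linear optimality without the series criterion.* On $[0,1]$ let $Z_k(t)=I(U\le t)-t$, with $U$ uniform, so that $K$ is the Brownian bridge covariance. Suppose that $\psi$ is supported in an interval $J$, and that either $\int\psi=0$ or $0\in J$. Then $\langle Z_k,\psi\rangle$ is constant on the event $U\notin J$. For any $\mu\ne0$ there is such a $\psi$ with $\langle\mu,\psi\rangle\ne0$ and $J$ arbitrarily short. Hence $\mathrm{err}_L=\mathrm{err}_0=0$ for all $\mu\neq0$, and the second requirement in Theorem 2.1(b) cannot be dropped.

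## 4 Further theoretical properties

The last example relies on projections whose variance comes from rare events. Such projections are excluded if, for some $c>0$,

$$E|\langle Z_k,\psi\rangle|\ge c\,\langle\psi,K\psi\rangle^{1/2}\quad\text{for all }\psi\text{ and }k=0,1.\tag{4.1}$$

By Hölder's inequality, (4.1) holds when $K_0=K_1$ and the projections have uniformly bounded kurtosis. Under (4.1), linear optimality alone determines the model.

**Theorem 4.1.** *Assume* (2.2) *and* (4.1). *Then $\mathrm{err}_L(\mu)=\mathrm{err}_0(\mu)$ for all $\mu\in\mathcal H$ if and only if* (2.5) *holds.*

## 5 Conclusion

Linear optimality and the series criterion hold together precisely on the family (2.5). The Gaussian theory thus extends, with an exact error formula, to some populations that are heavy-tailed, heteroscedastic or asymmetric, and it extends no further. Outside this family, and under (4.1), there is always a mean difference for which a nonlinear classifier does strictly better than the best linear performance.

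## A Appendix: Theoretical details

### A.1 Proofs

We use the coordinates $x_j=\theta_j^{-1/2}\langle X,\phi_j\rangle$ in $\mathbb R^\infty$. They identify $\mathcal H$ with $\ell_2$, and $\mu$ with a vector $h$ of length $|h|=\Delta$. Let $M_k$ be $\pi_k$ times the law of $Z_k$. Then $M=M_0+M_1$ has mean zero and identity covariance. Write $\nu^h$ for the translate of a measure $\nu$ by $h$. A covariance equivalent to $K$ becomes a positive operator $\Gamma$ on $\ell_2$, bounded with bounded inverse, and $[d,x]=(\Gamma^{-1}d)\cdot x$.

An *affine functional* is $g(x)=a_0+a\cdot x$, with slope $a\in\ell_2$ and norm $\|g\|=(a_0^2+|a|^2)^{1/2}$. We sum the series along a subsequence that converges $M$-almost everywhere. Then $g$ is defined on a Borel linear subspace containing $\ell_2$, and for $h\in\ell_2$,

$$g(x+h)=g(x)+a\cdot h,\qquad\int g^2\,dM^h\le(1+|h|)^2\|g\|^2.$$

Put $D_h=M_1^h-M_0$. The Bayes error is the mass of $M_1^h\wedge M_0$, and the rule assigning a set $J$ to $\Pi_1$ has error

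$$\mathrm{err}_0+D_h^-(J)+D_h^+(J^c).\tag{A.1}$$

We write $gD_h\ge0$ when the measure $g\,dD_h$ is nonnegative.

We need the following lemma, which is proved in section A.2.

**Lemma A.1.** *Let $r\ge4$, and let $f_0,f_1\ge0$ be integrable on $\mathbb R^r$, with $\tau=\min_k\operatorname{ess\,sup}f_k>0$. Call a nonzero affine function $g$ admissible for $h$ if $g(u)\{f_1(u-h)-f_0(u)\}\ge0$ almost everywhere. Suppose that every $h\in\mathbb R^r$ has an admissible function. Then there are a positive definite form $q(u)=u\cdot Au$, points $b_0,b_1$ and a constant $c$ such that:*

*(i) $\min(f_1,\tau)$ is almost everywhere a nonincreasing function of $q(u-b_1)$;*

*(ii) if $g$ is admissible for $h$, and $g(\cdot+h)$ takes each sign on a non-null subset of $\{f_1>0\}$, then*

$$G_h(u)=q(u-b_0)-q(u-h-b_1)-c$$

*is a nonnegative multiple of $g$.*

**Proof of Theorem 2.1.** Clearly (a) implies (b).

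*(c) implies (a), and the formulae.* If $\Delta=\infty$ we argue as Delaigle and Hall did. By Chebyshev's inequality the centroid classifier based on $\psi^{(r)}$ has error at most $4/\sum_{j\le r}\theta_j^{-1}\mu_j^2$, which tends to zero.

Let $\Delta<\infty$ and move the origin to $m_0$, so that $T(x)=2[d,x]-\delta^2-\kappa$. The Cameron–Martin formula states that $\gamma_s^d$ has density $\exp\{(2[d,x]-\delta^2)/(2s^2)\}$ with respect to $\gamma_s$. Therefore

$$T\,\big(\gamma_s^d-e^{\kappa/(2s^2)}\gamma_s\big)\ge0\quad\text{for every }s>0.$$

On $\mathcal H$ we have $T(x)=[x,x]-[x-d,x-d]-\kappa$. Hence $T\le0$ under $R_0$, with equality possible only if $\delta^2=\kappa$. Likewise $T\ge0$ under $R_1^d$, with equality possible only if $\delta^2=-\kappa$. Thus $TD_h\ge0$.

If $\delta>0$ the Gaussian components give no mass to $\{T=0\}$. The stated rule is then optimal by (A.1), and it makes no errors on $R_0$ or $R_1^d$. Since $[d,x]$ is $\mathrm N(0,s^2\delta^2)$ under $\gamma_s$, we obtain (2.7), which is positive.

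To approach this error by linear classifiers, move the threshold by a small amount in the direction prescribed for ties, avoiding atoms of $T$. Then truncate the slope of $T$ to its first $r$ coordinates, let $r\to\infty$, and let the displacement tend to zero.

If $\delta=0$ then either $T=-\kappa\ne0$, or $\kappa=0$ and $D_h$ is concentrated at one point. In both cases a constant rule is optimal.

*(b) implies (c).* There are seven steps.

*Step 1: The regular parts of the populations.* Call a compact set $N\subset\mathbb R^\infty$ *negligible* if $M(N+h)=0$ for a dense set of $h\in\ell_2$. That set is then a dense $G_\delta$, because $M(N+h)$ is upper semicontinuous in $h$. Translation by an element of $\ell_2$ preserves negligibility. Call a measure *regular* if it vanishes on negligible sets and is dominated by a finite sum of translates $M^h$.

Choose a countable union $\mathcal N$ of negligible sets with the largest possible $M$-measure, and let $Q_k$ be the restriction of $M_k$ to $\mathcal N^c$. The $Q_k$ and their translates are regular. Consequently $Q_1^h-Q_0$ is the restriction of $D_h$ to the complement of $\mathcal N\cup(\mathcal N+h)$.

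A nonzero regular measure $\nu$ has two properties.

(R1) If $u$ denotes finitely many coordinates and $w$ the others, then $\nu$ is absolutely continuous with respect to $du\,\omega(dw)$, where $\omega$ is its $w$-marginal.

(R2) If affine functionals $g_n$ tend to zero in $\nu$-measure, then $\|g_n\|\to0$.

For (R1), the singular part of $\nu$ is carried by a set all of whose $u$-sections are Lebesgue null. If $N$ is a compact subset of that set, Fubini's theorem gives $\int M\{N+h+(u,0)\}\,du=0$ for every $h$. So $N$ is negligible, and the singular part vanishes.

Property (R2) adapts a standard argument for quasi-invariant measures (see Xia, 1972). If it fails then, after taking a subsequence and rescaling, $g_n\to0$ almost everywhere while $\|g_n\|\to\infty$. The slopes $a_n$ are unbounded, since otherwise the intercepts would be bounded too. Take a compact $N$, with $\nu(N)>0$, on which $g_n\to0$. By the Banach–Steinhaus theorem, $a_n\cdot h$ is unbounded for a dense set of $h$. For each such $h$ the sets $N+th$, $t\in\mathbb R$, are disjoint, so all but countably many are $M$-null. Thus $N$ is negligible, a contradiction.

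Applying (R2) to restrictions of $\nu$ shows that a nonzero affine functional is nonzero $\nu$-almost everywhere.

*Step 2: Overlap without domination.* For $h$ in a dense $G_\delta$ we have $M(\mathcal N\pm h)=0$, and then $M_1^h\wedge M_0=Q_1^h\wedge Q_0$. By (b) and Baire's theorem, this measure is nonzero for a non-meagre set of $h$. In particular $Q_0$ and $Q_1$ are nonzero.

Let $\mathcal E$ be the set of $h$ for which $Q_1^h\le Q_0$ or $Q_1^h\ge Q_0$. Each inequality defines a closed set, and we claim that neither set has an interior point.

Suppose that $Q_1^h\le Q_0$ on a ball of radius $2\rho$. Let $p_k$ be the density of the first $r$ coordinates under $Q_k$. Then $p_1(u)\le p_0(y)$ for almost all $(u,y)$ with $y-u$ in a ball of radius $2\rho$. By Chebyshev's inequality, half the mass of $p_1$ lies in $|u|\le C\sqrt r$, where $C$ does not depend on $r$. Put $\eta=\rho/(C\sqrt r)$. For a suitable $z$ we have $p_1(u)\le p_0\{(1+\eta)u+z\}$ for almost all these $u$. Integration gives $\frac12Q_1(\mathbb R^\infty)\le(1+\eta)^{-r}$, which is false for large $r$. The other inequality is treated symmetrically.

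Let $\mathbb D$ be the countable set of finitely supported rational sequences. By Baire's theorem we can choose $h_*$ such that $Q_1^{h_*}\wedge Q_0\ne0$, and such that every point of $h_*+\mathbb D$ lies outside $\mathcal E$ and satisfies $\mathrm{err}_L=\mathrm{err}_0$. Translate $M_1$ and $Q_1$ by $h_*$, keeping the reference measure $M$ unchanged. This translation will be absorbed into $m_1$, so from now on $h_*=0$.

*Step 3: An optimal hyperplane exists.* Fix $h\in\mathbb D$. Take linear rules $\{g_n>0\}$, with $\|g_n\|=1$, whose errors tend to $\mathrm{err}_0$. Let $\sigma=dD_h/d|D_h|$. By (A.1) and the Cauchy–Schwarz inequality, $\int(\sigma g_n)^-\,d|D_h|\to0$.

Along a subsequence the coefficients of $g_n$ converge weakly to those of an affine functional $g_h$. Then $g_n\to g_h$ weakly in $L_2(|D_h|)$, so

$$g_hD_h\ge0,\qquad\text{and hence}\qquad g_h\,(Q_1^h-Q_0)\ge0.\tag{A.2}$$

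If $g_h=0$ then

$$\int|g_n|\,d|D_h|=\int\{\sigma g_n+2(\sigma g_n)^-\}\,d|D_h|\to0,$$

contradicting (R2) for the nonzero regular measure $|Q_1^h-Q_0|$. Nor is $g_h$ a nonzero constant, since $h\notin\mathcal E$. Its slope $a^h$ is therefore nonzero.

*Step 4: Conditional densities.* For $r\ge4$ write $x=(u,w)$ with $u=(x_1,\dots,x_r)$, and call a set on which $w$ is fixed a *fibre*. By (R1), $Q_k$ has a density $f_k(u,w)$ with respect to $du\,\omega(dw)$, where $\omega$ is the marginal of $Q_0+Q_1$.

For almost every $w$, (A.2) and (R2) show that $g_h(\cdot,w)$ is admissible for each rational $h\in\mathbb R^r$. Normalising coefficients, passing to subsequences and using $L_1$-continuity of translation, we obtain admissible functions for all $h\in\mathbb R^r$. So Lemma A.1 applies on almost every fibre where neither $f_0$ nor $f_1$ is null. Call these fibres *active*. The quantities $q,b_0,b_1,c,\tau$ depend on $r$ and on the fibre.

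Let $V_r$ have density $\min(f_1,\tau)$ on active fibres and zero elsewhere. Equivalently,

$$V_r=Q_1\wedge\sup_{h\in\mathbb D\cap\mathbb R^r}Q_0^h.$$

Thus $V_r$ increases to a measure $V$ with $0\ne Q_0\wedge Q_1\le V\le Q_1$. Say that a statement holds *typically* if it holds on all active fibres outside a set whose $V_r$-measure tends to zero as $r\to\infty$. For large $r$, any finitely many typical statements hold together on a set of positive $V_r$-measure.

We claim that an affine functional $g$ with slope $a\ne0$ typically takes both signs on $\{f_1>0\}$. Let $W_r$ be the union of the active fibres where it does not, and let $\bar g(w)=g(b_1,w)$ be its $V_r$-mean on the fibre.

On a fibre in $W_r$ we have $|g-\bar g|\le|\bar g|$ on every contour of $q(u-b_1)$ within the support. The mean square of a linear function on a centred sphere in $\mathbb R^r$ is $r^{-1}$ times its squared maximum. Hence

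$$\int_{W_r}(g-\bar g)^2\,dV_r\le r^{-1}\int g^2\,dQ_1.$$

Fix $j$ with $a_j\ne0$. For $r\ge j$, the set $\{|g-\bar g|\le\epsilon\}$ meets each line in the $j$th coordinate direction in length at most $2\epsilon/|a_j|$. By (R1), its $Q_1$-measure tends to zero with $\epsilon$, uniformly in $r$. Chebyshev's inequality now gives $V_r(W_r)\to0$, as claimed.

Applying the claim to $g_h(\cdot+h)$ and using Lemma A.1(ii), we find that for each $h\in\mathbb D$, typically,

$$G_h=\rho_h\,g_h,\quad\text{where }\rho_h\ge0\text{ is constant on each fibre.}\tag{A.3}$$

*Step 5: Reflections.* Fix a nonzero $v\in\mathbb D$, and choose $v',v''\in\mathbb D$ so that the three vectors are linearly independent. For $p=0$ and $p=v''$ consider the four points $p$, $p+v$, $p+v'$ and $p+v+v'$. Take one fibre, of dimension $r_0$ say, on which (A.3) holds at all eight points.

The slope of $G_h$ is $2A(h+b_1-b_0)$. For at least one of the two values of $p$, which we now fix, $p+b_1-b_0$ is not in the span of $v$ and $v'$. It follows that $a^p$, $a^{p+v}$ and $a^{p+v'}$ are linearly independent in their first $r_0$ coordinates. Typically, in those coordinates,

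$$\rho_pa^p-\rho_{p+v}a^{p+v}-\rho_{p+v'}a^{p+v'}+\rho_{p+v+v'}a^{p+v+v'}=0.$$

This equation determines the four multipliers up to a common factor. Hence

$$G_{p+v}-G_p=2v\cdot A\big(u-b_1-p-\tfrac12v\big)$$

is typically a multiple of one affine functional that depends on neither $r$ nor the fibre. Normalising that functional to have derivative 1 along $v$, and translating it, we obtain an affine functional $l_v$ such that, typically,

$$l_v(x)=v\cdot A(u-b_1)/q(v).$$

On a fibre where this identity holds, the reflection $x\mapsto x-2l_v(x)v$ preserves Lebesgue measure and $q(u-b_1)$, and so preserves the density of $V_r$. Letting $r\to\infty$, we see that it preserves $V$.

Let $m_1\in\ell_2$ and $\Gamma$ be the mean and covariance of $V$, normalised to have mass 1. The operator $\Gamma$ is bounded, and by (R2) so is its inverse. Define $[\cdot,\cdot]$ using this $\Gamma$.

The reflection changes the sign of $l_v$, and leaves $e\cdot x$ unchanged whenever $e\cdot v=0$. So $l_v$ has mean zero and is uncorrelated with every such $e\cdot x$. Its slope is therefore parallel to $\Gamma^{-1}v$. We conclude that for each nonzero $v\in\mathbb D$, typically,

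$$\frac{v\cdot A(u-b_1)}{q(v)}=\frac{[v,x-m_1]}{[v,v]}.\tag{A.4}$$

*Step 6: The hyperplanes.* Fix a nonzero $v\in\mathbb D$, and rescale $q$ and $c$ on each fibre so that $q(v)=[v,v]$. Consider those $h\in\mathbb D$ for which $[v,h]\ne0$ and $\Gamma^{-1}h$ is not parallel to $a^0$. They are dense in $\ell_2$.

Computing $v\cdot Ah$ from (A.4) for $v$, and again from (A.4) for $h$, gives $q(h)=[h,h]$ typically. Hence, typically,

$$\rho_hg_h-\rho_0g_0=G_h-G_0=2[h,x-m_1]-[h,h].\tag{A.5}$$

Comparing slopes gives $\rho_ha^h-\rho_0a^0=2\Gamma^{-1}h$ in the first $r$ coordinates. Restrict this equation to a fixed finite set of coordinates in which $\Gamma^{-1}h$ and $a^0$ are independent. There it forces $a^h$ and $a^0$ to be independent, so it determines $\rho_h$ and $\rho_0$.

Thus these multipliers are typically constants. The constant $\rho_0$ is the same for any two choices of $h$, as we see on a common fibre. With these constants, the two outer expressions in (A.5) agree on a set of positive $V$-measure. By (R2) they are the same affine functional.

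Define $m_0\in\ell_2$ and $\kappa$ by

$$\rho_0g_0(x)=2[m_1-m_0,x-m_1]+[m_1-m_0,m_1-m_0]-\kappa.$$

With $d=h+m_1-m_0$, (A.5) becomes $\rho_hg_h(x)=2[d,x-m_0]-[d,d]-\kappa$. Put $N_k=M_k^{-m_k}$. By (A.2),

$$\big(2[d,x]-[d,d]-\kappa\big)\,(N_1^d-N_0)\ge0\tag{A.6}$$

for a dense set of $d$. The integral of a bounded continuous function against the left side is continuous in $d$, so (A.6) holds for all $d\in\ell_2$. Note that (A.6) concerns the whole of each population, not just its regular part.

*Step 7: The distributions.* Interchanging the populations changes the sign of $\kappa$ in (A.6), so assume that $\kappa\ge0$. Use the coordinates $y_j=[e_j,x]$, where $(e_j)$ is an orthonormal basis for $[\cdot,\cdot]$. The $x_j$ can be recovered from these by mean-square convergent linear series.

Fix $r$ and, for the moment, let $N_k$ denote the marginals of $(y_1,\dots,y_r)$. Then

$$(|y|^2-|y-d|^2-\kappa)\,(N_1^d-N_0)\ge0\quad\text{for all }d\in\mathbb R^r.$$

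If $J$ is a Borel set in a small neighbourhood of a point $z$ with $|z|^2+\kappa>0$, this gives $N_1(J)\le N_0(J+d)$ for all $d$ near $-z$. Integrating over $d$ shows that $N_1$ has a density $n_1$ on $\{|z|^2+\kappa>0\}$. In the same way, $N_0$ has a density $n_0$ on $\{|y|^2>\kappa\}$. For almost all $(y,z)$ in these regions,

$$(|y|^2-\kappa-|z|^2)\,\{n_1(z)-n_0(y)\}\ge0.\tag{A.7}$$

For $t>0$ put $\varphi(t)=\operatorname{ess\,sup}\{n_1(z):|z|^2>t\}$, a nonincreasing function. By (A.7), almost everywhere, $n_0(y)\ge\varphi(t)$ if $|y|^2-\kappa<t$, and $n_0(y)\le\varphi(t)$ if $|y|^2-\kappa>t$. Since $\varphi$ has only countably many jumps, $n_0(y)=\varphi(|y|^2-\kappa)$ almost everywhere. A second use of (A.7) gives $n_1(z)=\varphi(|z|^2)$.

Every marginal of $N_1$ is therefore rotation invariant. Schoenberg's (1938) theorem states that an infinite random sequence with this property is a scale mixture of independent standard normal sequences. Returning to $\mathbb R^\infty$, we get $N_1=\int\gamma_s\,F_1(ds)+R_1$, where $R_1$ is a mass at the origin that vanishes if $\kappa>0$. Also $F_1\ne0$, since $Q_1$ is nonzero and has no atoms.

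Define $F_0$ as in (2.5). The formula for $n_0$ shows that $N_0$ and $\int\gamma_s\,F_0(ds)$ have the same $r$-dimensional marginals outside the ball of radius $\sqrt\kappa$, for every $r$. The two measures therefore agree on each set $\{\sum_{j\le r}y_j^2>\kappa\}$, and so on the union of these sets. That union carries every $\gamma_s$, and its complement is $\{[x,x]\le\kappa\}$. This proves (2.5). □

**Proof of Theorem 2.2.** The stated distributions satisfy (2.5), so sufficiency and the error formula follow from Theorem 2.1. In (a), the centroid statistic $2\langle X,\psi^{(r)}\rangle-\langle\mu,\psi^{(r)}\rangle$ converges in mean square to $T(X)$, which has no atom at zero. The errors therefore converge.

Conversely, assume (2.5), and write $|F|$ for total mass. If $\kappa>0$ then $R_1=0$, and so $\pi_0\ge|F_0|>|F_1|=\pi_1$. Similarly, $\kappa<0$ implies $\pi_0<\pi_1$.

(a) Here $\kappa=0$, so $F_0=F_1$, and $R_0$ and $R_1$ are equal masses at the origin. The variables $Z_k-m_k$ are thus the same scale mixture. Taking means gives $m_k=0$, and taking covariances shows that $\Lambda$ is a multiple of $K$.

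(b) Suppose that $\pi_0>\pi_1$, so that $\kappa\ge0$. In the coordinates of Step 7, $\int y_j^2\,dR_k\to0$ as $j\to\infty$. Equality of the covariances therefore gives

$$\pi_0^{-1}\int s^2e^{\kappa/(2s^2)}F_1(ds)=\pi_1^{-1}\int s^2F_1(ds).$$

This rules out $\kappa=0$, so $|F_1|=\pi_1$. Since $s^2$ is strictly increasing and $e^{\kappa/(2s^2)}$ is strictly decreasing, the left side is at most $|F_0|/\pi_0$ times the right side, with equality only if $F_1$ is concentrated at one point. As $|F_0|\le\pi_0$, we conclude that $F_1$ is concentrated at one point and $R_0=0$. Both populations are Gaussian. □

**Proof of Theorem 4.1.** By Theorem 2.1 it suffices to show that $\mathrm{err}_L>0$ when $\Delta<c$. Suppose that rules $\langle X,\psi_n\rangle>t_n$ have errors tending to zero, and scale them so that $\langle\psi_n,K\psi_n\rangle=1$. Put $\xi_{kn}=\langle Z_k,\psi_n\rangle$ and $\nu_n=\langle\mu,\psi_n\rangle\le\Delta$.

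The $\xi_{kn}$ are centred, with bounded variances. By (4.1) and the Cauchy–Schwarz inequality,

$$\tfrac12c\le E(\xi_{0n}^+)\le t_n^++o(1),\qquad\tfrac12c\le E(\xi_{1n}^-)\le(\nu_n-t_n)^++o(1).$$

Both positive parts on the right are eventually nonzero. Adding the inequalities gives $c\le\Delta$. □

### A.2 Details of the finite-dimensional argument

Lemma A.3 below is a relative of Goodey's (1983) characterisation of homothetic ellipsoids by the intersections of their translated boundaries; see also Soltan (2015). It assumes separation rather than planar intersection, and it does not assume convexity, so we give a proof. The use of planar shadow boundaries goes back to Blaschke, and small sections were used to characterise ellipsoids by Burton (1976).

We use two theorems of Kakutani. First, a three-dimensional real normed space is Euclidean if each two-dimensional subspace is the range of a linear projection of norm 1 (Kakutani, 1939). Secondly, a correspondence from a closed Euclidean ball into itself, with closed graph and nonempty convex values, has a fixed point (Kakutani, 1941).

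Call a pair of convex bodies $(B,C)$ *separable* if, for every $h$, some affine $g$ satisfies

$$g>0\ \text{ on }\operatorname{int}(B+h)\setminus C,\qquad g<0\ \text{ on }\operatorname{int}(C)\setminus(B+h).\tag{A.8}$$

A *section* always means an intersection with a flat that meets the interior. Separability passes to pairs of parallel sections, translated into a common flat.

**Lemma A.2.** *If $B$ has dimension at least 3 and $(B,B)$ is separable, then $B$ is an ellipsoid.*

**Proof.** We first recall why a body whose plane sections are all ellipses is an ellipsoid. The midpoints of its chords in a given direction are collinear within each plane section, so they lie in a hyperplane. The body thus has an affine reflection in every direction. In coordinates where its uniform distribution has mean zero and identity covariance, these reflections are orthogonal, so the body is a ball.

By taking three-dimensional sections, we may therefore assume that $B\subset\mathbb R^3$.

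Fix $v\ne0$ and take $h=\epsilon v$ in (A.8). On any line parallel to $v$ that meets $\operatorname{int}B$, the function $g$ increases and has its zero in $B+[0,\epsilon]v$. Normalise $g$ to have derivative 1 along $v$, and let $\epsilon\to0$ along a subsequence. The maps $x\mapsto x-g(x)v$ converge to an affine projection $P_v$, along $v$, with $P_vB\subset B$.

The linear part of $P_v$ has norm 1 in the space with unit ball $B-B$, and its adjoint projects onto the annihilator of $v$. Kakutani's first theorem, applied to the dual space, shows that $B-B$ is an ellipsoid. Choose coordinates making it a ball. Then each $P_v$ is an orthogonal projection onto a plane. Also, for each unit vector $e$, the maximiser $x(e)$ of $e\cdot x$ over $B$ is unique, because the faces of $B-B$ are points.

If $e\perp v$, uniqueness gives $P_vx(e)=x(e)$. Taking $v$ orthogonal to two non-parallel vectors $e$ and $e'$, we deduce that the lines $x(e)+\mathbb Re$ and $x(e')+\mathbb Re'$ are coplanar, and so meet. Three pairwise intersecting lines with independent directions are concurrent. Hence all these lines pass through one point $o$.

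The support function of $B-o$ has gradient $x(e)-o$, which is parallel to $e$. It is therefore constant on the unit sphere, and $B$ is a ball. □

**Lemma A.3.** *Let $r\ge4$, and let $B,C\subset\mathbb R^r$ have finite positive measure. Suppose that for every $h$ some nonzero affine $g$ satisfies $g\,(1_{B+h}-1_C)\ge0$ almost everywhere. Then, up to null sets, $B$ and $C$ are homothetic ellipsoids.*

**Proof.** The hypothesis is symmetric in $B$ and $C$.

*Convexity.* Let $\alpha(v)$ and $\beta(v)$ be the measures of

$$\{z\notin B:\ z+v\in B,\ z-v\in B\}\quad\text{and}\quad\{z\in C:\ z+v\notin C,\ z-v\notin C\}.$$

Both are continuous in $v$. If both were positive, a translate of the first set by some $h$ would meet the second in positive measure. Almost everywhere on the intersection, $g(z)\le0\le g(z\pm v)$. This forces $g(z)=0$ on a set of positive measure, which is impossible. Hence $\alpha\beta\equiv0$.

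As $|v|\to\infty$, $\beta(v)$ tends to the measure of $C$. So $B$ contains the midpoint of almost every sufficiently distant pair of its points. If $B$ were essentially unbounded it would contain, up to null sets, infinitely many disjoint sets $\frac12(B_0+y)$, where $B_0\subset B$ is bounded and non-null. Thus $B$, and likewise $C$, is essentially bounded.

For almost every $e$, the function $e\cdot x$ has a unique maximiser on the essential support of $C$, since support functions are differentiable almost everywhere. A neighbourhood of that maximiser shows that $\beta(v)>0$ for all nonzero $v\perp e$. Such $v$ are dense, so $\alpha\equiv0$.

Consequently the open set $U=\{z:(1_B*1_B)(2z)>0\}$ lies in $B$, up to a null set. It also contains the midpoint of any two density points of $B$. So $U$ is the set of density points, and it is convex. The same argument applies to $C$. We may now take $(B,C)$ to be a separable pair of convex bodies, each with $0$ in its interior.

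*One body contains a translate of the other.* If not, both open sets in (A.8) are nonempty for every $h$. Let $\mathcal A(h)$ be the set of slopes of those affine $g$ for which $g\,(1_{B+h}-1_C)$ is nonnegative almost everywhere and has integral 1. This set is nonempty and convex, and excludes $0$. The correspondence $\mathcal A$ is locally bounded and has closed graph.

If $\rho$ is large and $|h|\ge\rho$, then $g(h)>0>g(0)$, so $a\cdot h>0$ for $a\in\mathcal A(h)$. By compactness, $h\mapsto h-\eta\mathcal A(h)$ maps the ball of radius $2\rho$ into itself for small $\eta>0$. A fixed point gives $0\in\mathcal A(h)$, a contradiction. We may therefore assume that $B\subset C$.

*The smaller body.* Suppose that parallel hyperplane sections $B'$ and $C'$ have the same volume. Translate $B$ so that their centroids coincide. Then $\int g\,(1_{B'}-1_{C'})=0$, and by (A.8) the integrand is positive almost everywhere on the symmetric difference. So $B'=C'$, and this section is an ellipsoid by Lemma A.2.

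For all but countably many directions, $C$ has no facet orthogonal to the direction. Its section volumes then take every positive value up to their maximum, so each parallel section of $B$ is matched by one of $C$. Since $r\ge4$, every plane lies in a hyperplane of this kind. All plane sections of $B$ are therefore ellipses, and $B$ is an ellipsoid.

Choose coordinates making $B$ the unit ball. Call a hyperplane section of $C$ *small* if its volume is less than that of a central section of $B$. By the matching argument, small sections are balls.

*The larger body.* Let $C\cap H$ be small, and place the origin in $H\cap\operatorname{int}C$. For hyperplanes $H'$ through the origin and near $H$,

$$C\cap H'=\{x\in H':|x|^2+l_{H'}(x)\le c_{H'}\},$$

with $l_{H'}$ linear and $c_{H'}>0$. Any two of these descriptions agree on the intersection of their hyperplanes. In particular $c_{H'}$ is constant.

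Fix $H'\ne H$, and let $l$ be the linear function extending both $l_H$ and $l_{H'}$. A third such hyperplane $H''$, if it does not contain $H\cap H'$, is spanned by its intersections with $H$ and $H'$. So $l_{H''}=l$ on $H''$. These hyperplanes cover a neighbourhood of $\partial C\cap H$. Hence $\partial C$ coincides with a sphere near the boundary of every small section.

Let $\Sigma$ be one of these spheres. Choose $\epsilon$ so small that $\partial C$ contains a closed cap of $\Sigma$ of angular radius $\epsilon$, whose base has radius less than 1 and whose convex hull has smaller volume than $C$.

Whenever $\partial C$ contains such a cap, the tangent hyperplanes of the cap support $C$. The hyperplane of its base therefore meets $C$ exactly in that base. It also meets $\operatorname{int}C$, since otherwise $C$ would be the convex hull of the cap. The base is thus a small section, and $\partial C$ coincides near its rim with a sphere, which must be $\Sigma$.

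The centres of such caps consequently form a nonempty, open and closed subset of $\Sigma$. So $\partial C=\Sigma$, and $C$ is a ball. □

**Proof of Lemma A.1.** For $0<t<\tau$, Lemma A.3 applies to $B_t=\{f_1>t\}$ and $C_t=\{f_0>t\}$. Up to null sets,

$$B_t=\{q_t(u-b_{1t})\le c_{1t}\},\qquad C_t=\{q_t(u-b_{0t})\le c_{0t}\},$$

where $q_t(u)=u\cdot A_tu$ and $\det A_t=1$. Every admissible $g$ satisfies (A.8) for these ellipsoids. Define the affine function

$$G_{t,h}(u)=q_t(u-b_{0t})-q_t(u-h-b_{1t})-(c_{0t}-c_{1t}).$$

Suppose that $g$ is admissible for $h$ and that the hyperplane $\{g=0\}$ meets $\operatorname{int}(B_t+h)$. By (A.8) it cuts $B_t+h$ and $C_t$ in the same set. The boundary of this section spans the hyperplane, and $G_{t,h}$ vanishes on that boundary. So $G_{t,h}$ is a multiple of $g$. The multiple is nonnegative, because $G_{t,h}$ also satisfies (A.8), and is zero if the two ellipsoids coincide.

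Now let $t'<t$. For $h$ in a nonempty open set, the boundaries of $B_t+h$ and $C_t$ cross transversally. An admissible $g$ vanishes where they cross, so its zero set meets the interior of $B_t+h$, and hence that of $B_{t'}+h$. Therefore $G_{t',h}$ is a nonnegative multiple of $G_{t,h}$.

In particular, $A_{t'}(h+b_{1t'}-b_{0t'})$ is parallel to $A_t(h+b_{1t}-b_{0t})$ on an open set of $h$. Parallelism is a polynomial condition, so it holds for all $h$. This forces $b_{1t'}-b_{0t'}=b_{1t}-b_{0t}$, and makes $A_{t'}$ a multiple of $A_t$. The determinants are equal, so $A_{t'}=A_t$.

It follows that $G_{t',h}=G_{t,h}$ for an open set of $h$, and hence identically in $(u,h)$. Thus $q_t$, $b_{0t}$, $b_{1t}$ and $c_{0t}-c_{1t}$ do not depend on $t$, which gives (i). Under the hypothesis of (ii), $\{g=0\}$ meets $\operatorname{int}(B_t+h)$ for small $t$, and (ii) follows. □
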